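# BEYOND TOTAL SHRINKAGE: NONLINEAR ESTIMATORS OF A MEAN MATRIX WHEN THE ERROR LAW IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times q$ matrix $M$ is observed once. The error rows are i.i.d. with mean zero and covariance $\sigma^2I_q$. A consistent estimator of $\sigma^2$ is available, but the error law is otherwise unknown. With $q$ fixed, $p\to\infty$ and bounded signal-to-noise ratio, Beran's total shrinkage estimator attains the smallest linear risk. This paper shows that, for $q\ge2$, the same assumptions support nonlinear adaptation. Exchanging the errors of two rows gives an exact risk identity for an infinite-dimensional class of nonlinear corrections. The resulting estimator is asymptotically never worse than total shrinkage. It is strictly better when the principal components of the limiting data law, grouped by eigenvalue, are dependent, provided that law has an exponential moment or a nonvanishing characteristic function. Among infinitely divisible data laws, such dependence is necessary for any estimator to guarantee an improvement. With a slowly growing tuning bound, the estimator attains the full Bayes risk if signal and error are bounded, the signal covariance is not scalar, and both laws satisfy a generic irreducibility condition.

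## 1 INTRODUCTION

Consider a $p\times q$ data matrix $X=[x_1,\dots,x_p]'$ with

$$x_i=m_i+e_i,\qquad 1\le i\le p,\tag{1}$$

where $M=[m_1,\dots,m_p]'$ is unknown and nonrandom. Write $|\cdot|$ for the Frobenius norm and $|\cdot|_{op}$ for the spectral norm. For $p\times q$ matrices, put $\langle N_1,N_2\rangle=p^{-1}\operatorname{tr}(N_1'N_2)$ and $\|N\|^2=\langle N,N\rangle$. An estimator $\hat M$ has risk $R(\hat M,M)=q^{-1}\mathrm E\|\hat M-M\|^2$. Following Beran (2008), we fix $q$, let $p\to\infty$, and assume:

**A1** The $e_i$ are i.i.d. from an unknown law $H$ with mean $0$ and covariance $\sigma^2I_q$, where $\sigma^2>0$.

**A2** An estimator $\hat\sigma^2$ satisfies $\sup_{\|M\|^2\le c}\mathrm E|\hat\sigma^2-\sigma^2|\to0$ for every finite $c$.

For positive semidefinite $V$, let

$$\tilde A=V(V+\sigma^2I_q)^{-1},\qquad r_0(V)=q^{-1}\sigma^2\operatorname{tr}\tilde A.\tag{2}$$

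Beran (2008, Theorems 2.1 and 4.2) proved that his total shrinkage estimator $\hat M_{TS}$ satisfies

$$\sup_{\|M\|^2\le c}|R(\hat M_{TS},M)-r_0(p^{-1}M'M)|\to0.\tag{3}$$

This is the best risk among linear estimators $XA$, and it is no larger than the limiting risk of adaptive total least squares. Let a subscript $c$ denote centering of columns, and put $V(M)=p^{-1}M_c'M_c$. Fitting an intercept lowers the benchmark to $r_0(V(M))\le r_0(p^{-1}M'M)$. All gains below are measured from this lower benchmark.

Can total shrinkage be improved in its turn, with no assumption beyond A1 and A2? The risk of a linear estimator can be estimated because it involves $H$ only through $\sigma^2$. A nonlinear estimator would seem to require more knowledge of $H$.

For $q\ge2$, it need not. Let $\Omega$ map $\mathbb R^q$ into the skew-symmetric $q\times q$ matrices, and let $S\Omega$ be the $p\times q$ matrix with rows

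$$(S\Omega)_i=p^{-1}\sum_{j=1}^p\Omega(x_i+x_j)(x_i-x_j).\tag{4}$$

Section 2 shows that $\mathrm E\langle S\Omega,M\rangle=0$ for every bounded $\Omega$, every $M$ and every $H$. Thus the change in risk caused by adding $S\Omega$ to an estimator has a distribution-free unbiased estimate. Section 3 minimizes estimated risk over such corrections to obtain the *exchange shrinkage* estimator $\hat M_{ES}$. The main findings are these.

- Under A1 and A2, $\hat M_{ES}$ is asymptotically no worse than $\hat M_{TS}$, uniformly over $\|M\|^2\le c$. Its gain is bounded below by a weighted mean square of an explicit commutator (Theorem 4.1).
- For infinitely divisible data laws, the commutator vanishes exactly when no estimator can guarantee a gain (Theorem 4.2).
- Suppose that signal and error are bounded, the signal covariance is not scalar, and both Laplace transforms have regular, connected zero sets. With a slowly growing tuning bound, $\hat M_{ES}$ attains the Bayes risk of an oracle who knows both laws (Theorem 4.3). The condition on zero sets is generic (Theorem 4.4).
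- In the errors-in-variables model, every non-Gaussian error law yields a locally uniform strict gain, for all linear relations outside finitely many proper subspaces (Theorem 5.1).

Earlier routes to the Bayes risk use more information about the errors. The empirical Bayes method of Robbins (1956) takes the error law as known; see Jiang and Zhang (2009) and Saha and Guntuboyina (2020) for Gaussian errors. Ignatiadis, Saha, Sun and Muralidharan (2023) allow an unknown law but need replicates. Gassiat, Le Corff and Lehéricy (2022) recover a light-tailed signal distribution without replicates, assuming that the error splits into two independent blocks while the signal blocks are suitably dependent. Liang (2025) knows only the noise level, but studies recovery of a smooth signal distribution, with error bounds in powers of $\sigma$. The identity for (4) and the risk comparisons drawn from it appear to be new. Section 3.2 credits the ideas from blind deconvolution and polynomial factorization that enter Theorems 4.3 and 4.4.

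## 2 ORACLE ESTIMATORS

### 2.1 The exchange identity

Let $k(s,t)=\exp(-|s-t|^2/2)$. The $q\times q$ matrix functions with entries in the reproducing kernel Hilbert space of $k$ form a Hilbert space. Its squared norm $|\cdot|_k^2$ is the sum of the squared norms of the entries, so $|\Omega(s)|\le|\Omega|_k$. Let $\mathcal O$ be the subspace of skew-symmetric functions. Let $\mathcal O_0\subset\mathcal O$ consist of the finite sums $\sum_lk(\cdot,t_l)J_l$ with each $J_l$ skew-symmetric.

Two elementary facts will be used. First, $|J|_{op}^2\le|J|^2/2$ for skew-symmetric $J$. Second, the functions $k(\cdot,t)$ span a dense subspace of $L^2(\nu)$ for every finite measure $\nu$, because Gaussian convolution is one-to-one on finite signed measures.

**THEOREM 2.1.** *Suppose A1 holds. For every $p$, every $M$ and every bounded measurable skew-symmetric $\Omega$,*

$$\mathrm E\langle S\Omega,M\rangle=0.\tag{5}$$

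*Moreover, $\xi=\sup\{\langle S\Omega,M\rangle:\Omega\in\mathcal O,\ |\Omega|_k\le1\}$ satisfies*

$$\mathrm E\xi^2\le4q\sigma^2p^{-1}\operatorname{tr}V(M).\tag{6}$$

*Proof.* Combine the terms $(i,j)$ and $(j,i)$, and use $u'\Omega u=0$ with $u=m_i-m_j$:

$$\langle S\Omega,M\rangle=p^{-2}\sum_{i<j}(m_i-m_j)'\,\Omega(x_i+x_j)\,(e_i-e_j).\tag{7}$$

Exchanging $e_i$ with $e_j$ preserves their joint law and the sum $x_i+x_j$, but reverses the sign of the summand. This proves (5).

For $\Omega\in\mathcal O$, the summand is the inner product of $\Omega$ with

$$\xi_{ij}=k(\cdot,x_i+x_j)(m_i-m_j)(e_i-e_j)'.$$

The same exchange gives $\mathrm E\xi_{ij}=0$, and $\mathrm E|\xi_{ij}|_k^2=2q\sigma^2|m_i-m_j|^2$. Terms indexed by disjoint pairs are independent, and each pair meets fewer than $2p$ pairs. Hence

$$\mathrm E\xi^2\le p^{-4}\cdot2p\cdot2q\sigma^2\sum_{i<j}|m_i-m_j|^2.$$

The last sum equals $p^2\operatorname{tr}V(M)$. □

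### 2.2 Oracle exchange shrinkage estimators

For symmetric $A$ and $\Omega\in\mathcal O$, consider the candidate $Y=Y(A,\Omega)$ given by

$$Y=\mathbf 1\bar x'+Z,\qquad Z=X_cA+S\Omega.\tag{8}$$

The columns of $Z$ sum to zero.

Say that a sequence or subsequence $M_p$ *has limit* $(G,V)$ if $\|M_p\|$ is bounded, the empirical law of its rows converges weakly to $G$, and $V(M_p)\to V$. Every bounded sequence has a subsequence with a limit. Necessarily $\operatorname{Cov}(G)\preceq V$, with equality when the rows are uniformly bounded.

Let $m\sim G$ and $e\sim H$ be independent. Let $x=m+e$ have law $F$ and mean $\mu$. With $x^*$ an independent copy of $x$, put

$$s=x+x^*,\qquad d=x-x^*,\qquad g_\Omega(x)=\mathrm E[\Omega(s)d\mid x].$$

Antisymmetry and the argument for (5) give

$$\mathrm Eg_\Omega(x)=0,\qquad \mathrm E[m'g_\Omega(x)]=0.\tag{9}$$

For $\Omega\in\mathcal O_0$, Proposition 4.5 will show that the limiting risk of (8) is

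$$r(A,\Omega)=q^{-1}\{\operatorname{tr}[\sigma^2A^2+(I_q-A)^2V]+\mathrm E|g_\Omega(x)|^2+2\mathrm E[x'Ag_\Omega(x)]\}.\tag{10}$$

It depends only on $F$, $V$ and $\sigma^2$, and $r(\tilde A,0)=r_0(V)$. With $0/0=0$, define

$$T(s)=\mathrm E[dd'\mid s],\qquad \gamma(F,V)=\frac1{4q}\,\mathrm E\,\frac{|T(s)\tilde A-\tilde AT(s)|^2}{\operatorname{tr}T(s)}.\tag{11}$$

Call the projections of $x$ onto the distinct eigenspaces of $V$ its *principal blocks*. Write $\phi_F$ for the characteristic function of $F$.

**THEOREM 2.2.**

*a) $\inf_{\Omega\in\mathcal O_0}r(\tilde A,\Omega)\le r_0(V)-\gamma(F,V)$.*

*b) If $\gamma(F,V)=0$, then $\nabla^2\log\phi_F(t)$ commutes with $V$ wherever $\phi_F(t)\ne0$.*

*c) Suppose that $\phi_F$ has no real zeros, or that $\mathrm E\exp(\epsilon|x|)<\infty$ for some $\epsilon>0$. Then $\gamma(F,V)=0$ if and only if the principal blocks are independent.*

*Proof.* The vector $\Omega(s)d$ is antisymmetric in $(x,x^*)$. Its orthogonal projection onto sums of a function of $x$ and a function of $x^*$ is therefore $g_\Omega(x)-g_\Omega(x^*)$. Consequently,

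$$\mathrm E|g_\Omega|^2\le\tfrac12\mathrm E|\Omega(s)d|^2\le\tfrac14\mathrm E[|\Omega|^2\operatorname{tr}T].$$

Let $\Gamma=T\tilde A-\tilde AT$. Antisymmetry also gives

$$2\mathrm E[x'\tilde Ag_\Omega]=\mathrm E[d'\tilde A\Omega d]=\mathrm E\operatorname{tr}(\Omega T\tilde A)=-\tfrac12\mathrm E\operatorname{tr}(\Omega'\Gamma).$$

Completing the square,

$$r(\tilde A,\Omega)\le r_0(V)-\gamma(F,V)+(4q)^{-1}\mathrm E\big[|\Omega-\Gamma/\operatorname{tr}T|^2\operatorname{tr}T\big].$$

The function $\Gamma/\operatorname{tr}T$ is bounded and skew-symmetric. By density of the Gaussian translates, the last term can be made arbitrarily small. This proves a).

Part b) follows from

$$\mathrm E[T(s)\exp(\mathrm it's)]=-2\phi_F(t)^2\,\nabla^2\log\phi_F(t),$$

because $\tilde A$ and $V$ have the same eigenspaces.

For c), note that $\mathrm E[d\mid s]=0$. If the blocks are independent, the off-diagonal blocks of $T(s)$ thus vanish, and $\gamma=0$. Conversely, if $\gamma=0$, part b) shows that the mixed derivatives of $\log\phi_F$ across blocks vanish. So $\phi_F$ factors over the blocks near the origin, and everywhere if it has no zeros. Under the exponential moment condition, the local factorization extends by analyticity. □

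A polynomial example shows the mechanism. Let $q=2$, $\mu=0$, $V=\operatorname{Cov}(G)$ and $\tilde A=\operatorname{diag}(\pi_1,\pi_2)$. Suppose that $x=(u,v)'$ has finite fourth moments. A linear $\Omega$ produces $g(x)=(uv,\ \mathrm Eu^2-u^2)'$. Direct calculation gives $\mathrm E[m'g]=0$, whatever the third moments of the errors, while

$$\mathrm E[x'\tilde Ag]=(\pi_1-\pi_2)\,\mathrm E[u^2v].$$

If this product is nonzero, adding a suitable multiple of $g$ lowers the risk of the best linear rule.

## 3 ADAPTIVE ESTIMATORS

### 3.1 Estimated risk and adaptation

Let $\hat V=p^{-1}X_c'X_c-\hat\sigma^2I_q$. Let $\Pi$ project each row of a matrix onto the ball with center $0$ and radius $\hat b=\max_i|x_i|$. Assign to the clipped candidate $\Pi Y(A,\Omega)$ the criterion

$$\hat r(A,\Omega)=q^{-1}\{\|Z\|^2-\|Y-\Pi Y\|^2+\operatorname{tr}[(I_q-2A)\hat V]\}.\tag{12}$$

With $\Omega=0$ and no clipping, this is Beran's estimated risk for centered data. The clipping matters only in Theorem 4.3.

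Given $a_p\ge1$, let $(\hat A,\hat\Omega)$ minimize

$$q\hat r(A,\Omega)+p^{-1/2}|\Omega|_k^2\quad\text{over symmetric }A\text{ with }|A|_{op}\le a_p\text{ and }\Omega\in\mathcal O.\tag{13}$$

The *adaptive exchange shrinkage estimator* is $\hat M_{ES}=\Pi Y(\hat A,\hat\Omega)$.

For a compact convex set $K$ containing $0$,

$$|z|^2-\operatorname{dist}(z,K)^2=\max_{w\in K}(2w'z-|w|^2)\tag{14}$$

is nonnegative and convex in $z$. Also, (12) involves $\Omega$ only at the points $x_i+x_j$, so $\hat\Omega$ has the form $\sum_{i<j}k(\cdot,x_i+x_j)J_{ij}$. Thus (13) is a finite-dimensional convex program whose minimum is attained. Take the minimizer of least norm.

Put

$$D=\hat V-p^{-1}X_c'M_c=p^{-1}\sum_i(m_i-\bar m)e_i'+p^{-1}\sum_ie_ie_i'-\bar e\bar e'-\hat\sigma^2I_q$$

and $\delta_p(c)=\sup_{\|M\|^2\le c}\mathrm E|D|$. The first sum contributes $O(p^{-1/2})$ to $\delta_p(c)$. Hence A1, A2 and the $L_1$ law of large numbers give $\delta_p(c)\to0$. The tuning bound is required to satisfy:

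**A3** $a_p\ge1$ and $a_p\{\delta_p(c)+p^{-1/2}\}\to0$ for every finite $c$.

For $a_p=1$, A3 follows from A1 and A2. If $H$ has fourth moments and the rate in A2 is $O(p^{-1/2})$, then $a_p=1+\log p$ also satisfies A3.

**THEOREM 3.1.** *Suppose A1 holds and $\|M\|^2\le c$. Let $U(A,\Omega)=\|Y-M\|^2-\|Y-\Pi Y\|^2$. For every nonrandom $(A,\Omega)$ allowed in (13),*

$$qR(\hat M_{ES},M)\le\mathrm EU(A,\Omega)+2p^{-1/2}|\Omega|_k^2+Ca_p\{\delta_p(c)+p^{-1/2}\},\tag{15}$$

*where $C$ depends only on $c$, $q$ and $H$.*

*Proof.* Put $\epsilon=p^{-1/2}$. Expanding $\|Y-M\|^2=|\bar e|^2+\|Z-M_c\|^2$ gives

$$U(A,\Omega)-q\hat r(A,\Omega)=|\bar e|^2+\operatorname{tr}[V(M)-\hat V]+2\operatorname{tr}(AD)-2\langle S\Omega,M\rangle.$$

By the definition of the minimizer,

$$U(\hat A,\hat\Omega)+\epsilon|\hat\Omega|_k^2\le U(A,\Omega)+\epsilon|\Omega|_k^2+4q^{1/2}a_p|D|+2\xi(|\hat\Omega|_k+|\Omega|_k).\tag{16}$$

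The projection inequality $(y-\Pi y)'(\Pi y-\Pi m)\ge0$ implies

$$|\Pi y-m|^2\le|y-m|^2-|y-\Pi y|^2+2|y-\Pi y|\,|m-\Pi m|.$$

Since $\bar x$ lies in the ball, $\|Y-\Pi Y\|\le\|Z\|$. Jensen's inequality in (4) gives $\|S\Omega\|\le|\Omega|_k\|X_c\|$. Writing $\tau=\|X\|\,\|M-\Pi M\|$, we obtain

$$\|\hat M_{ES}-M\|^2\le U(\hat A,\hat\Omega)+2(a_p+|\hat\Omega|_k)\tau.$$

Combine this with (16) and use $2uv\le\epsilon u^2+v^2/\epsilon$:

$$\|\hat M_{ES}-M\|^2\le U(A,\Omega)+2\epsilon|\Omega|_k^2+a_p(4q^{1/2}|D|+2\tau)+2(\xi+\tau)^2/\epsilon.$$

In view of (6), it remains to show that $\mathrm E\tau^2=O(p^{-1})$.

Let $\kappa=\inf_{|u|=1}\mathrm P(u'e\ge0)$. Then $\kappa>0$, because $\mathrm P(u'e\ge0)\ge\sigma^{-2}[\mathrm E(u'e)_+]^2$ and the right side is continuous and positive on the unit sphere. Order the rows so that $|m_1|\ge\dots\ge|m_p|$. If $m_i\ne\Pi m_i$, then $\hat b<|m_i|$, so $|x_j|<|m_j|$ for all $j\le i$. In that case,

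$$m_j'e_j<0\ \text{ for } j<i,\qquad |m_i-\Pi m_i|\le|e_i|,\qquad \|X\|^2\le c+p^{-1}\sum_{j>i}|x_j|^2.$$

The event and the two upper bounds involve disjoint sets of errors. By independence,

$$\mathrm E\tau^2\le p^{-1}\sum_i(1-\kappa)^{i-1}q\sigma^2(2c+q\sigma^2)\le\frac{q\sigma^2(2c+q\sigma^2)}{\kappa p}.\qquad□$$

### 3.2 Exchange shrinkage and blind deconvolution

Let $P$ be the Laplace transform of a compactly supported $F$. Let $Q$ be the transform of the vector measure $\eta\,dF$. If $\eta$ is orthogonal to every $g_\Omega$, then $Q/P$ is curl-free, as shown in (19) below. For polynomials, this is the differential equation that Ruppert (1986) used to test irreducibility and Gao (2003) used to compute factors. Proposition 4.7 is an analogue, for entire functions, of Gao's description of its solutions.

That generic irreducibility permits multidimensional blind deconvolution is a familiar principle in imaging; see Hayes and McClellan (1982) and Lane and Bates (1987). Theorem 4.4 records the version of genericity needed here. The estimator $\hat M_{ES}$ computes no factorization, and its guarantee against total shrinkage holds whether or not the factors are identifiable.

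## 4 ASYMPTOTIC THEORY

### 4.1 Limits of risk

**THEOREM 4.1.** *Suppose A1, A2 and A3 hold.*

*a) For every finite $c$,*

$$\limsup_{p\to\infty}\sup_{\|M\|^2\le c}[R(\hat M_{ES},M)-r_0(V(M))]\le0.$$

*The same is true with $R(\hat M_{TS},M)$ in place of $r_0(V(M))$.*

*b) If $M_p$ has limit $(G,V)$ and $F=G*H$, then*

$$\limsup_{p\to\infty}R(\hat M_{ES},M_p)\le r_0(V)-\gamma(F,V).$$

One data law may arise from several pairs of signal and error laws. For fixed $\sigma^2$, call $(H,\{M_p\})$ *compatible* with $(F,V)$ if $H$ satisfies A1 and $M_p$ has a limit $(G,V)$ with $G*H=F$.

**THEOREM 4.2.** *Let $F$ be infinitely divisible with covariance $V+\sigma^2I_q$, where $V\succeq0$.*

*a) If the principal blocks are dependent, then $\gamma(F,V)>0$. Under A2 and A3, $\hat M_{ES}$ asymptotically improves on $r_0(V)$ by at least this amount for every compatible pair.*

*b) If they are independent, then for every sequence of estimators $\hat M$, even one that uses $F$ and $\sigma^2$, some compatible pair has $\liminf R(\hat M,M_p)\ge r_0(V)$.*

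When $q=1$, case b) always applies. Akyol, Viswanatha and Rose (2012) found related independence conditions when asking whether the Bayes rule for known $G$ and $H$ is linear. Here the gain is obtained without knowing either law.

For a compactly supported law $G$, let $P_G(\zeta)=\int\exp(\zeta'm)\,dG(m)$ for $\zeta\in\mathbb C^q$. A zero of $P_G$ is *regular* if $\nabla P_G\ne0$ there. Call $G$ *prime* if the zero set $\mathcal N_G$ is nonempty and connected and all its points are regular. Let

$$r_B(G,H)=q^{-1}\mathrm E|m-\mathrm E(m\mid x)|^2.$$

**THEOREM 4.3.** *Let $q\ge2$. Suppose A1, A2 and A3 hold and $a_p\to\infty$. Let $M_p$ have uniformly bounded rows and limit $(G,V)$. If $G$ and $H$ are compactly supported and prime, and $V$ is not a multiple of $I_q$, then*

$$\limsup_{p\to\infty}R(\hat M_{ES},M_p)\le r_B(G,H).\tag{17}$$

*No estimator, even one that uses $G$ and $H$, achieves a smaller bound for all such sequences $M_p$.*

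### 4.2 Examples of prime laws

**THEOREM 4.4.** *Let $q\ge2$.*

*a) Every law whose support is the vertex set of a nondegenerate $q$-simplex is prime.*

*b) For each $N\ge1$, Lebesgue almost every law on $\{0,\dots,N\}^q$ is prime.*

*c) Among probability densities on $[0,1]^q$, with the $L_1$ metric, the prime ones contain a dense $G_\delta$ set.*

Invertible affine maps preserve primality, so a prime law with nonsingular covariance can be standardized to satisfy A1. For instance, let $H$ be uniform on the vertices of a centered regular triangle. Let $G$ be supported on another triangle, with nonscalar covariance and with the nine vertex sums distinct. Then $r_B=0$. In the setting of Theorem 4.3, the risk of $\hat M_{ES}$ tends to zero, while that of $\hat M_{TS}$ has a positive limit.

Laws with independent nondegenerate coordinates are not prime. For such errors, Theorems 4.1 and 5.1 apply, but attainment of the Bayes risk is not claimed. Nor is any rate claimed in (17).

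### 4.3 Proofs

Three propositions prepare the proofs.

**PROPOSITION 4.5.** *Suppose A1 holds and $M_p$ has limit $(G,V)$. For fixed symmetric $A$ and $\Omega\in\mathcal O_0$, $R(Y(A,\Omega),M_p)\to r(A,\Omega)$.*

*Proof.* By (5),

$$\mathrm E\|Y-M_p\|^2=\frac{q\sigma^2}p+\frac{p-1}p\sigma^2\operatorname{tr}A^2+\operatorname{tr}[(I_q-A)^2V(M_p)]+\mathrm E\|S\Omega\|^2+2\mathrm E\langle S\Omega,XA\rangle.$$

Since $(1+|s|)|\Omega(s)|$ is bounded, $|\Omega(x+y)(x-y)|\le C(1+|y|)$. Thus $\|S\Omega\|^2$ and $\langle S\Omega,XA\rangle$ each have the form $p^{-3}\sum_{i,j,l}\psi(x_i,x_j,x_l)$. Here $\psi$ is continuous and is bounded by a constant times the product of two of the factors $1+|x_i|$, $1+|x_j|$, $1+|x_l|$.

Take the three arguments from independent copies of $X$. This affects only terms with a repeated index, whose expectations are at most $C(1+|m_i|^2+|m_j|^2+|m_l|^2)$ in absolute value. The expected average therefore changes by $O(p^{-1})$. It becomes $\int\psi\,dF_p^{\otimes3}$, where $F_p$ is the convolution of $H$ with the empirical law of the $m_i$. Now $F_p\to F$ weakly, and $\int\psi^2dF_p^{\otimes3}$ is bounded. Uniform integrability gives (10). □

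**PROPOSITION 4.6.** *Let $H$ satisfy A1 and let $G$ have covariance $V$. For any sequence of estimators, there is a sequence $M_p$ with rows in the support of $G$ and limit $(G,V)$ such that $\liminf R(\hat M,M_p)\ge r_B(G,H)$.*

*Proof.* Draw the rows of $M$ independently from $G$, and fix $c>\mathrm E|m|^2$. By the law of large numbers, there are sets $\mathcal M_p\subset\{\|M\|^2\le c\}$ with probability tending to one such that every sequence $M_p\in\mathcal M_p$ has the required rows and limit. Projecting $\hat M$ onto $\{\|N\|^2\le c\}$ cannot increase its loss on $\mathcal M_p$. The average risk of the projected estimator is at least $r_B$. Hence

$$r_B\le\sup_{M\in\mathcal M_p}R(\hat M,M)+q^{-1}\mathrm E[(2c+2\|M\|^2)\,1\{M\notin\mathcal M_p\}].$$

The last term tends to zero by uniform integrability. □

**PROPOSITION 4.7.** *Let $G$ and $H$ be prime laws with different covariance matrices. Let $\eta:\mathbb R^q\to\mathbb R^q$ be bounded and measurable, with $\mathrm E[\eta(x)'g_\Omega(x)]=0$ for all $\Omega\in\mathcal O_0$. Then, for some $\alpha,\beta\in\mathbb C$ and $c_0\in\mathbb C^q$,*

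$$\eta(x)=\alpha\,\mathrm E(m\mid x)+\beta\,\mathrm E(e\mid x)+c_0\quad a.s.\tag{18}$$

*Proof.* Put $P=P_GP_H$ and $Q(\zeta)=\mathrm E[\eta(x)\exp(\zeta'x)]$.

*A closed form.* By density of the Gaussian translates, the hypothesis gives $\mathrm E[\eta_a(x)d_b-\eta_b(x)d_a\mid s]=0$ for all coordinates $a,b$. Since

$$\mathrm E[\eta_a(x)d_b\exp(\zeta's)]=P\,\partial_bQ_a-Q_a\,\partial_bP,$$

it follows that

$$\partial_b(Q_a/P)=\partial_a(Q_b/P)\quad\text{where }P\ne0.\tag{19}$$

Thus $\omega=\sum_a(Q_a/P)\,d\zeta_a$ is a closed meromorphic form.

*The zero sets.* If $\mathcal N_G=\mathcal N_H$, then $P_G/P_H$ is entire and has no zeros. For real $u$, the functions $P_G(zu)$ and $P_H(zu)$ of $z\in\mathbb C$ have order at most one. By Hadamard's factorization theorem, their ratio is the exponential of a linear function. Comparing second logarithmic derivatives at $0$ would make the covariances equal. So $\mathcal N_G\ne\mathcal N_H$.

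Both sets are closed connected complex manifolds of dimension $q-1$, so neither contains the other. Their intersection is therefore a proper analytic subset of each. It has codimension at least two in $\mathbb C^q$, and removing it leaves each manifold connected.

*The residues.* Near a point of $\mathcal N_G\setminus\mathcal N_H$, choose holomorphic coordinates $\theta_1=P_G,\theta_2,\dots,\theta_q$. Then

$$\omega=\theta_1^{-1}\sum_jf_j(\theta_2,\dots,\theta_q)\,d\theta_j+\text{a holomorphic form}.$$

For $j\ge2$, the coefficient of $d\theta_1\wedge d\theta_j$ in $d\omega$ has polar part $-f_j\theta_1^{-2}-(\partial_jf_1)\theta_1^{-1}$. Hence $f_j=0$ and $f_1$ is constant. So there is a unique $\alpha$ for which $\omega-\alpha\,dP_G/P_G$ is holomorphic near the point. By connectedness, $\alpha$ is the same throughout $\mathcal N_G\setminus\mathcal N_H$. Define $\beta$ likewise for $H$.

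The form $\omega-\alpha\,dP_G/P_G-\beta\,dP_H/P_H$ is holomorphic off $\mathcal N_G\cap\mathcal N_H$. Holomorphic functions extend across analytic sets of codimension at least two, so its coefficients are entire. Because $P_H\nabla P_G=\mathrm E[m\exp(\zeta'x)]$, and similarly for $e$, these coefficients are

$$h_a(\zeta)=\frac{\mathrm E[\eta^\circ_a(x)\exp(\zeta'x)]}{\mathrm E\exp(\zeta'x)},\qquad \eta^\circ=\eta-\alpha\mathrm E(m\mid x)-\beta\mathrm E(e\mid x).$$

*The entire part.* Since $\eta^\circ$ is bounded, $h_a$ is bounded on $\mathbb R^q$. Fix a real unit vector $u$ and let $h(z)=h_a(zu)$. Suppose $|x|\le b$ a.s. Multiplying numerator and denominator by $\exp(\mp bz)$ shows that $h$ is a quotient of bounded analytic functions in each half-plane $\pm\operatorname{Re}z>0$.

Krein's theorem states that a nonzero entire function with this property has exponential type equal to the larger of the two numbers $\limsup_{t\to\infty}t^{-1}\log|h(\pm t)|$ (Rosenblum and Rovnyak, 1994, Chapter 6). Thus $h$ has type zero. An entire function of exponential type zero that is bounded on a line is constant, by the Phragmén–Lindelöf theorem. Hence $h_a$ is constant on $\mathbb R^q$. Uniqueness of Laplace transforms makes $\eta^\circ$ constant a.s. □

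*Proof of Theorem 4.1.* In (15), take $\Omega=0$ and $A=V(M)[V(M)+\sigma^2I_q]^{-1}$. Then $\mathrm EU\le qr_0(V(M))+q\sigma^2/p$. This and (3) prove a).

For b), take $A=\tilde A$ and a fixed $\Omega\in\mathcal O_0$. Since $U\le\|Y-M\|^2$, Proposition 4.5 gives $\limsup R(\hat M_{ES},M_p)\le r(\tilde A,\Omega)$. Now apply Theorem 2.2a. □

*Proof of Theorem 4.2.* An infinitely divisible characteristic function has no real zeros. So a) follows from Theorems 2.2c and 4.1b.

For b), let $\phi_\lambda$ be the characteristic function of the block of $x-\mu$ belonging to the eigenvalue $\lambda$ of $V$. Put $\pi_\lambda=\lambda/(\lambda+\sigma^2)$. Give $m-\mu$ independent blocks with characteristic functions $\phi_\lambda^{\pi_\lambda}$. Give $e$ independent blocks with characteristic functions $\phi_\lambda^{1-\pi_\lambda}$. Then $G*H=F$, $\operatorname{Cov}(G)=V$, and $H$ satisfies A1. The identity

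$$\phi_\lambda^{1-\pi_\lambda}\,\nabla\phi_\lambda^{\pi_\lambda}=\pi_\lambda\nabla\phi_\lambda$$

shows that $\mathrm E(m\mid x)=\mu+\tilde A(x-\mu)$. Hence $r_B(G,H)=r_0(V)$, and Proposition 4.6 applies. □

*Proof of Theorem 4.3.* Choose a closed ball $B$, centered at $0$, that contains the support of $G$ and almost surely contains every $x_i$ for every $p$. The clipping ball lies inside $B$, so the rows of $Y$ satisfy $|y_i-\Pi y_i|\ge\operatorname{dist}(y_i,B)$.

Let $\mathcal Z\subset L^2(F)$ be the linear space of functions

$$z(x)=A(x-\mu)+g_\Omega(x),\qquad A\text{ symmetric},\ \Omega\in\mathcal O_0.$$

Each fixed $(A,\Omega)$ is eventually allowed in (13), because $a_p\to\infty$. The empirical law of the $x_i$ converges weakly to $F$ in probability. Uniform continuity of $\Omega(x+y)(x-y)$ on $B\times B$ then gives $\max_i|y_i-\mu-z(x_i)|\to0$ in probability. All these quantities are bounded. By (15) and Proposition 4.5,

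$$q\limsup R(\hat M_{ES},M_p)\le qr(A,\Omega)-\mathrm E\operatorname{dist}(z(x),B-\mu)^2.$$

Put $w_B=\mathrm E(m\mid x)-\mu$. By (9), $\mathrm E[w_B'z]=\operatorname{tr}(AV)$, and so

$$qr(A,\Omega)=\operatorname{tr}V-2\mathrm E[w_B'z]+\mathrm E|z|^2.$$

Let $\mathcal W$ be the set of functions in $L^2(F)$ with values in $B-\mu$. Using (14),

$$q\limsup R(\hat M_{ES},M_p)\le\operatorname{tr}V+\inf_{z\in\mathcal Z}\max_{w\in\mathcal W}\mathrm E[2(w-w_B)'z-|w|^2].$$

The set $\mathcal W$ is convex and weakly compact. The objective is continuous and affine in $z$, and concave and weakly upper semicontinuous in $w$. The minimax theorem of Sion (1958) therefore permits interchanging the infimum and maximum. Since $\mathcal Z$ is a linear space, the right side equals

$$\operatorname{tr}V-\min\{\mathrm E|w|^2:\ w\in\mathcal W,\ w-w_B\perp\mathcal Z\}.\tag{20}$$

For any $w$ admitted in (20), Proposition 4.7 applies to $\eta=w-w_B$. By (18),

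$$\mathrm E[\eta(x)(x-\mu)']=\alpha V+\beta\sigma^2I_q.$$

This symmetric matrix vanishes, because $\eta$ is orthogonal to $A(x-\mu)$ for every symmetric $A$. As $V$ and $I_q$ are linearly independent, $\alpha=\beta=0$. Thus $w$ differs from $w_B$ by a constant.

Since $\mathrm Ew_B=0$, the minimum in (20) is $\mathrm E|w_B|^2$. Finally, $\operatorname{tr}V-\mathrm E|w_B|^2=qr_B(G,H)$, which proves (17). The last assertion follows from Proposition 4.6. □

*Proof of Theorem 4.4.* A law on finitely many nonnegative integer points has transform $f(\exp\zeta_1,\dots,\exp\zeta_q)$, where $f$ is its generating polynomial. Such a law is prime if the following two conditions hold:

(i) The zeros of $f$ in $(\mathbb C\setminus\{0\})^q$ are regular and form a connected set.

(ii) For each $a$, there is a zero of $f$ whose only vanishing coordinate is $z_a$, at which $\partial_bf\ne0$ for some $b\ne a$.

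Indeed, near the zero in (ii), solve for $z_b$ and let $z_a$ travel around a small circle. This loop lifts to a path of zeros of the transform along which $\zeta_a$ increases by $2\pi\mathrm i$ while the other coordinates return to their initial values. The zero set of the transform covers the connected set in (i), with deck group $2\pi\mathrm i\mathbb Z^q$. Every generator is realized by a lifted loop, so the covering is connected.

Conditions (i) and (ii) hold for $f=c_0+\sum_ac_az_a$ with positive coefficients. Affine invariance gives a).

For b), Bertini's theorem says that a general hyperplane section of a smooth connected projective variety of dimension at least two is smooth and connected (Hartshorne, 1977, II.8.18 and III.7.9). Apply it to $(\mathbb P^1)^q$, embedded by the monomials of degree at most $N$ in each variable. It gives (i) outside a proper algebraic cone of coefficient vectors. Condition (ii) also holds outside such a cone: set $z_a=0$ and all remaining variables except $z_b$ equal to $1$, and require a simple nonzero root. These cones meet the probability simplex in a null set.

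For c), let $\mathcal U_R$ be the set of densities whose transform $P$ has the following property. Its zeros in $\{|\zeta|\le R\}$ are regular and lie in a single component of the set of all regular zeros.

The set $\mathcal U_R$ is open. To see this, enclose those zeros in a connected, relatively compact open subset $N_0$ of that component. For small $\epsilon$, consider the discs

$$\{y+t\,\overline{\nabla P(y)}:|t|<\epsilon\},\qquad y\in N_0.$$

Convergence of densities in $L_1$ implies locally uniform convergence of transforms. By Rouché's theorem, a sufficiently close transform has exactly one zero in each disc. This zero is simple and depends continuously on $y$. The close transform has no zeros in the ball outside the union of the discs. It therefore has the stated property.

The set $\mathcal U_R$ is also dense. Approximate any density by a histogram with $n^q$ equal cells, where $2\pi n>R$ and, by b), the cell probabilities form a prime lattice law. If $P_0$ is the transform of that lattice law, the histogram has transform

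$$P_0(\zeta/n)\prod_a\frac{\exp(\zeta_a/n)-1}{\zeta_a/n}.$$

The product over $a$ has no zeros in the ball. If the first factor has a zero there, the product vanishes only on a proper analytic subset of the first factor's zero manifold. Removing that subset leaves a connected set of regular zeros containing all the zeros in the ball.

By Baire's theorem, $\bigcap_{R=1}^\infty\mathcal U_R$ is a dense $G_\delta$ set. Its members have regular, connected zero sets. These are nonempty because, by Hadamard's theorem, a compactly supported law with a zero-free transform is a point mass. □

## 5 FURTHER RESULTS

### 5.1 General error covariance

Suppose that $\operatorname{Cov}(e_i)=\sigma^2K$ with $K$ known and positive definite, and that the loss is weighted by $K^{-1}$. As in Beran (2008, Section 5.1), apply the estimator to $XK^{-1/2}$ and transform back. The theorems carry over. Primality is unaffected, and the covariance condition in Theorem 4.3 becomes that $V$ is not proportional to $K$.

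In particular, for $q\ge2$, the conditions on $G$ and $H$ in Theorem 4.3 hold for almost every pair of laws on $\{0,\dots,N\}^q$, provided the error is centered and its covariance is supplied.

### 5.2 Rank-constrained M

In the errors-in-variables model, $Mv=0$ for an unknown vector $v\ne0$. The gain from exchange shrinkage can then be guaranteed without any condition on the shape of the signal distribution.

**THEOREM 5.1.** *Let $q\ge2$. Suppose A1, A2 and A3 hold and $H$ is not Gaussian. There is a finite union $\mathcal E_H$ of proper subspaces of $\mathbb R^q$ with the following property. If $\mathcal V$ is a compact set of positive semidefinite matrices of rank $q-1$ whose nonzero null vectors lie outside $\mathcal E_H$, then, for every finite $c$,*

$$\limsup_{p\to\infty}\ \sup_{\|M\|^2\le c,\ V(M)\in\mathcal V}[R(\hat M_{ES},M)-r_0(V(M))]<0.\tag{21}$$

*If $H$ is spherically symmetric, one may take $\mathcal E_H=\{0\}$. If its coordinates are independent and each is non-Gaussian, one may take the union of the coordinate axes.*

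*Proof.* Consider the real span of the real and imaginary parts of $\nabla^2\log\phi_H(t)$ for $|t|<\epsilon$. These finite-dimensional spaces shrink as $\epsilon\downarrow0$. For small $\epsilon$, they therefore equal a fixed space $\mathcal B$ of symmetric matrices.

Suppose that all members of $\mathcal B$ were scalar. Then, near $0$, $\log\phi_H(t)=\sum_a\psi_a(t_a)$ with $\psi_a''(t_a)=\psi_b''(t_b)$. Since $q\ge2$, these second derivatives would be constant. So $H$ would have Gaussian moments and hence be Gaussian. It follows that $\mathcal B$ contains a nonscalar matrix. The common eigenvectors of $\mathcal B$, together with $0$, thus form a finite union $\mathcal E_H$ of mutually orthogonal proper subspaces.

If (21) fails, pass to a subsequence with limit $(G,V)$, $V\in\mathcal V$, along which the bracket has nonnegative lower limit. Theorem 4.1b forces $\gamma(F,V)=0$. Let $v$ span the null space of $V$. By Theorem 2.2b, $v$ is an eigenvector of $\nabla^2\log\phi_F(t)$ for $t$ near $0$.

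Since $\operatorname{Cov}(G)\preceq V$, the variable $v'm$ is constant, and $\nabla^2\log\phi_G(t)\,v=0$ near $0$. Subtracting, $v$ is an eigenvector of $\nabla^2\log\phi_H(t)$ for all small $t$. Hence $v\in\mathcal E_H$, a contradiction.

For spherical $H$, the set $\mathcal E_H$ is invariant under rotations and so equals $\{0\}$. For independent non-Gaussian coordinates, each $\psi_a''$ is nonconstant in every neighborhood of $0$. Then $\mathcal B$ consists of all diagonal matrices. □

The proofs use A2 and A3 only at the matrices $M$ under consideration. So if $Mv=0$ and $H$ has fourth moments, (21) holds on that set with $a_p=1$ and the smallest singular value variance estimator of Beran (2008, Theorem 4.3). No outside information about $\sigma^2$ is then needed.

For Gaussian errors, apply Proposition 4.6 with a centered Gaussian $G$ on $v^\perp$. It shows that no estimator gains uniformly over a neighborhood of $V$ among covariance matrices with null vector $v$. Among all error laws allowed by A1, the Gaussian is therefore the only one for which no locally uniform gain over centered total shrinkage is available at any linear relation.

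## REFERENCES

Akyol, E., K. Viswanatha & K. Rose (2012) On conditions for linearity of optimal estimation. *IEEE Transactions on Information Theory* 58, 3497–3508.

Beran, R. (2008) Adaptive estimators of a mean matrix: total least squares versus total shrinkage. *Econometric Theory* 24, 448–471.

Gao, S. (2003) Factoring multivariate polynomials via partial differential equations. *Mathematics of Computation* 72, 801–822.

Gassiat, É., S. Le Corff & L. Lehéricy (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323.

Hartshorne, R. (1977) *Algebraic Geometry*. Springer.

Hayes, M.H. & J.H. McClellan (1982) Reducible polynomials in more than one variable. *Proceedings of the IEEE* 70, 197–198.

Ignatiadis, N., S. Saha, D.L. Sun & O. Muralidharan (2023) Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association* 118, 987–999.

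Jiang, W. & C.-H. Zhang (2009) General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37, 1647–1684.

Lane, R.G. & R.H.T. Bates (1987) Automatic multidimensional deconvolution. *Journal of the Optical Society of America A* 4, 180–188.

Liang, T. (2025) Distributional shrinkage I: universal denoiser beyond Tweedie's formula. arXiv:2511.09500.

Robbins, H. (1956) An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* 1, pp. 157–163. University of California Press.

Rosenblum, M. & J. Rovnyak (1994) *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.

Ruppert, W. (1986) Reduzibilität ebener Kurven. *Journal für die reine und angewandte Mathematik* 369, 167–191.

Saha, S. & A. Guntuboyina (2020) On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics* 48, 738–762.

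Sion, M. (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.
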